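\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\title{Matching bounds for the Gaussian approximation of shot noise residuals in high-dimensional L\'evy-driven systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
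We study the error made when the residual of a truncated shot noise series for a normal variance-mean (NVM) L\'evy process is replaced by a Brownian motion and then passed through a linear system. Throughout, the skewness obeys a restriction that holds for all small truncation levels $\epsilon$. For any subordinator and any finite set of linear observations, with or without Gaussian noise, we determine the total variation error up to constants independent of the dimension, provided that a leverage parameter is at most some fixed number below one. This parameter measures the variance that a single jump can contribute, and an example shows that the threshold one cannot be raised. For linear stochastic differential equations (SDEs) whose subordinator is stable-like of index $\kappa$, as in the normal tempered stable case, the leverage condition can be removed. If the residual of the $P$-dimensional state is observed at $N\geq\log P$ equally spaced times, the error has exact order $\min\{1,\epsilon^{\kappa}\sqrt N\|K\|_4^2\}$, uniformly over all systems, where $K$ is the reproducing kernel of the impulse responses. For oscillators that are periodic over the sampling interval, the error is governed by the additive energy of the frequencies. The critical number of retained jumps grows like $P$ for lacunary frequencies and $P^{3/2}$ for harmonics, against $P^2$ for a chain of integrators. The main tool is a bound on the spectrum of the random conditional covariance that contains no logarithm of the dimension.
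\end{abstract}

\section{Introduction}

L\'evy processes bring heavy tails and sudden changes into continuous-time models of prices, physical systems and moving objects. Many of the processes in practical use, among them the normal tempered stable (NTS), generalised hyperbolic (GH) and normal-Gamma (NG) processes, are normal variance-mean (NVM) mixtures: Brownian motions with drift, run on the clock of a subordinator. We consider linear systems driven by such a process $(X(t))$,
\begin{equation}
d\bs X(t)=\bs A\bs X(t)\,dt+\bs h\,dX(t),\qquad \bs X(t)\in\R^P.
\label{eq:sde}
\end{equation}
In the shot noise approach of~\cite{GRK,TKG}, the jumps of the subordinator above a level $\epsilon$ are retained. The contribution of all the others, the \emph{residual}, is replaced by a Brownian motion. Given the retained jumps the model is then linear and Gaussian, so Kalman filtering applies. The cost grows with the number of retained jumps, and one needs to know how small $\epsilon$ has to be.

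Tapia Costa, Kontoyiannis and Godsill~\cite{TKG} give a condition for Gaussian convergence of the residual. For one scalar marginal they bound the Kolmogorov distance by $O(\epsilon^{\kappa/2})$ in the NTS case of index $\kappa$, and by $O(\epsilon^{1/4})$ in the GH case. For~\eqref{eq:sde} they treat the limit $\epsilon\to0$ with the system fixed. This leaves open the true size of the error, and its dependence on $\bs A$, on the dimension $P$ and on the number of observations.

Conditions for a Gaussian limit of small jumps were found by Asmussen and Rosi\'nski~\cite{AR}, and extended to vectors by Cohen and Rosi\'nski~\cite{CR} and to stochastic integrals by Kawai~\cite{Kawai}. Bally and Qin~\cite{BQ} give total variation upper bounds for jump equations. The work closest to ours is that of Carpentier, Duval and Mariucci~\cite{CDM}, who showed that the third and fourth cumulants govern the total variation error for $N$ independent scalar increments of a general L\'evy process. Their cumulant bound applies to jumps of size at most of order $1/\sqrt{\log N}$ standard deviations, assumes decay of the characteristic function, and has an additive remainder. Their cumulant lower bound concerns the regime of large errors. The setting here is narrower in the choice of process, but the observations may be dependent in an arbitrary way.

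A second line of work concerns conditionally Gaussian variables. In one dimension it is known that the error is bounded by the variance of the conditional variance, rather than by its standard deviation; see Keilson and Steutel~\cite{KS} and Favaro et al.~\cite{FHMNP}. Celli and Peccati~\cite{CP} prove a multivariate total variation bound of this kind, with dimension-dependent constants, in terms of the squared Hilbert--Schmidt fluctuation of the conditional covariance. As we shall see, that quantity can overstate the error by a factor of order $P$.

To obtain a bound in total variation we need the conditional covariance, a random sum of rank-one matrices, to be well conditioned. General matrix concentration inequalities~\cite{Tropp,BvH,Tropp26} involve powers of the logarithm of the dimension. The bounds of Oliveira~\cite{Oliveira} and Tikhomirov~\cite{Tikhomirov} do not, but they depend on the moments of the worst one-dimensional marginal, and these grow with $P$ even for harmonic oscillators. Theorem~\ref{thm:spectrum} below is free of the dimension and uses only a norm bound and a fourth moment of inner products.

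Our aim is to find the exact order of the error. We assume throughout that the skewness $\beta$ of the process satisfies $\beta^2\epsilon\leq1$. For an arbitrary linear observation we define an explicit quantity $D$ and a leverage $\ell$. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the total variation error has order $\min\{1,D\}$ whenever $\ell\leq\ell_0<1$, with constants depending only on $\ell_0$. No regularity of the subordinator and no added noise are required. Theorem~\ref{thm:threshold} shows that this fails for $\ell_0=1$. Theorem~\ref{thm:sde} removes the leverage condition for the states of~\eqref{eq:sde} at $N\geq\log P$ equally spaced times, for stable-like subordinators and under one further restriction on the skewness. In the scalar case our results show that the true NTS and GH rates are the squares of those in~\cite{TKG}.

\section{Background: NVM processes and their residuals}

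\subsection{Truncation of the subordinator}

Let $(Z(t))$ be a driftless subordinator with L\'evy measure $Q_Z$, let $(B(t))$ be an independent standard Brownian motion, and let $X(t)=\mu_WZ(t)+\sigma_WB(Z(t))$ with $\sigma_W>0$. On $[0,T]$, the times and sizes $(V_i,Z_i)$ of the jumps of $Z$ form a Poisson process with intensity $du\,Q_Z(dz)$. With independent marks $U_i\sim\mathcal N(0,1)$, the residual at level $\epsilon$ is
\[
X_\epsilon(t)=\sum_{i:\,Z_i\leq\epsilon}\big(\mu_WZ_i+\sigma_W\sqrt{Z_i}\,U_i\big)\one(V_i\leq t).
\]
We write
\[
M_j=\int_{(0,\epsilon]}z^j\,Q_Z(dz),\qquad \rho=\frac{M_2}{M_1^2},\qquad n=\frac{M_1}{\epsilon},\qquad \beta=\frac{\mu_W}{\sigma_W}.
\]
The convergence condition of~\cite[Theorem~1]{TKG} is $\rho\to0$. The number $n$ may be thought of as the effective number of residual jumps per unit time.

Changing the sign of $X$ if necessary, we take $\beta\geq0$. Our standing assumptions are
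\begin{equation}
M_1>0\qquad\text{and}\qquad\beta^2\epsilon\leq1.
\label{eq:standing}
\end{equation}
The variance of $X_\epsilon(1)$ is $\sigma_\epsilon^2=\sigma_W^2(M_1+\beta^2M_2)$, so $\psi:=\sigma_W^2M_1/\sigma_\epsilon^2$ lies in $[1/2,1]$.

\subsection{Notation and two standard expansions}

The letters $c,C$ denote positive constants, universal unless stated otherwise, and $a\asymp b$ means $cb\leq a\leq Cb$. Tensors carry the Hilbert--Schmidt norm, and signed measures the total variation norm, so that $\dTV(\mu,\mu')=\|\mu-\mu'\|/2$. We write $G$ for a standard Gaussian vector in $\R^d$, independent of everything else, and $\gamma$ for its law.

The Hermite tensors are defined by $e^{a\tp y-|a|^2/2}=\sum_j\langle a^{\otimes j},\He_j(y)\rangle/j!$. For symmetric tensors $\Theta_j$ of order $j$, the variables $\langle\Theta_j,\He_j(G)\rangle$ are orthogonal, with second moments $j!\|\Theta_j\|^2$. A polynomial $\phi$ of degree at most four satisfies $\|\phi\|_{L^4(\gamma)}\leq9\|\phi\|_{L^2(\gamma)}$ by hypercontractivity~\cite[Chapter~5]{Janson}. H\"older's inequality then gives
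\begin{equation}
\|\phi\|_{L^2(\gamma)}\leq81\|\phi\|_{L^1(\gamma)}.
\label{eq:hyper}
\end{equation}

If $F$ is a square-integrable function of a Poisson process $\eta$ with finite intensity $\nu$, the Fock space identity~\cite[Theorem~1.1]{LP} states that
\begin{equation}
\E|F-\E F|^2=\sum_{k\geq1}\frac1{k!}\int\bigg|\sum_{I\subset\{1,\dots,k\}}(-1)^{k-|I|}\,\E F\Big(\eta+\sum_{j\in I}\delta_{y_j}\Big)\bigg|^2\nu^{\otimes k}(dy).
\label{eq:fock}
\end{equation}

\section{Linear observations of the residual}

Let $f:[0,T]\to\R^d$ be bounded and measurable, and let $\xi\sim\mathcal N(0,\Gamma)$ be independent of $X$, with $\Gamma=0$ allowed. A \emph{linear observation} is a vector
\[
R=\int_0^Tf(u)\,dX_\epsilon(u)+\xi.
\]
For example, $R$ may list the residual parts of any finite set of noisy linear measurements of~\eqref{eq:sde}. Its covariance is $\Sigma=\sigma_\epsilon^2\int ff\tp du+\Gamma$, which we take to be nonsingular after discarding redundant coordinates. Replacing $X_\epsilon$ by a Brownian motion with the same mean and variance causes the error
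\[
\Err=\dTV\big(R,\mathcal N(\E R,\Sigma)\big).
\]

Put
\[
g=\sigma_\epsilon\Sigma^{-1/2}f,\qquad H=\int_0^Tgg\tp du\preceq I,\qquad K(u,v)=g(u)\tp g(v).
\]
When $\Gamma=0$, $K$ is the kernel of the orthogonal projection of $L^2[0,T]$ onto the span of the components of $f$. In all cases $\iint K^j=\|\int g^{\otimes j}du\|^2\geq0$, where $K^j$ is the pointwise power. Our bounds are expressed through
\begin{equation}
D=D_3+D_4,\qquad D_3=\beta\sqrt{M_1}\,\rho\Big(\iint K^3\Big)^{1/2},\qquad D_4=\rho\Big(\iint K^4\Big)^{1/2},
\label{eq:D}
\end{equation}
and the \emph{leverage}
\[
\ell=\frac1n\sup_uK(u,u).
\]

The standardised observation is $Y=\Sigma^{-1/2}(R-\E R)=J+\xi'$. Here $\xi'\sim\mathcal N(0,I-H)$, and $J$ is the centred sum of the vectors
\begin{equation}
w_i=(\psi Z_i/M_1)^{1/2}\big(U_i+\beta\sqrt{Z_i}\big)g(V_i),\qquad Z_i\leq\epsilon.
\label{eq:jumps}
\end{equation}
Thus $\Err=\dTV(Y,G)$, and $\ell$ bounds the conditional variance that one jump can add to $Y$ in any direction.

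\section{Upper bounds on the approximation error}

\subsection{Preliminaries}

Let $\chi:\R\to[0,1]$ be even. Keep each $w_i$ independently with probability $\chi(U_i)$, and let $J_\chi$ be the centred sum of the vectors kept. Its cumulant tensor of order $j\geq2$ is
\[
\Theta_j(\chi)=c_j(\chi)\int_0^Tg^{\otimes j}du,\qquad
c_j(\chi)=\int_{(0,\epsilon]}\Big(\frac{\psi z}{M_1}\Big)^{j/2}\E\big[(U+\beta\sqrt z)^j\chi(U)\big]Q_Z(dz),
\]
where $U\sim\mathcal N(0,1)$. Put $m_j(\chi)=\E[(U+1)^j\chi(U)]$. We omit the argument $\chi$ when $\chi\equiv1$; in particular $c_2=1$. If $U'$ is an independent copy of $U$, then
\begin{equation}
\sum_{j\geq0}\frac{m_j^2r^j}{j!}=\E e^{r(U+1)(U'+1)}<\infty,\qquad0\leq r<1,
\label{eq:mehler}
\end{equation}
because $2|(U+1)(U'+1)|\leq(U+1)^2+(U'+1)^2$.

\begin{lemma}\label{lem:cumulants}
For $j\geq2$ we have $0\leq m_j(\chi)\leq m_j$ and $0\leq c_j(\chi)\leq m_j(\chi)n^{1-j/2}$. Moreover, $\|\Theta_3\|\geq D_3$, $\|\Theta_4\|\geq\frac34D_4$, and
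\[
\|\Theta_3(\chi)\|\leq4D_3,\qquad\|\Theta_j(\chi)\|^2\leq m_j(\chi)^2\,\ell^{j-4}D_4^2\quad(j\geq4).
\]
\end{lemma}

\begin{proof}
Since $\chi$ is even, $\E[(U+b)^j\chi(U)]$ is a polynomial in $b$ whose coefficients are non-negative and increase with $\chi$. Also $\beta\sqrt z\leq1$. Hence $0\leq m_j(\chi)\leq m_j$, $0\leq c_j(\chi)\leq c_j$, and $c_j(\chi)\leq m_j(\chi)M_{j/2}M_1^{-j/2}$. The bound $M_{j/2}\leq\epsilon^{j/2-1}M_1$ gives the first assertion.

For $j\geq4$, use instead $M_{j/2}\leq\epsilon^{j/2-2}M_2$, which gives $c_j(\chi)\leq m_j(\chi)\rho\,n^{2-j/2}$, together with $\iint K^j\leq(n\ell)^{j-4}\iint K^4$. The remaining bounds follow from $\psi\in[1/2,1]$ and
\[
c_3=(\psi/M_1)^{3/2}(3\beta M_2+\beta^3M_3),\qquad c_4\geq3\psi^2\rho.\qedhere
\]
\end{proof}

The next lemma compares a jump sum with a Gaussian when some independent Gaussian noise is present. It is a continuous version of Lindeberg's replacement argument; a similar Hermite series is used by Bonis~\cite{Bonis} for Wasserstein distances.

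\begin{lemma}\label{lem:smooth}
Let $\tilde J$ be a scalar multiple of some $J_\chi$, with cumulant tensors $\tilde\Theta_j$, and let $\tilde G\sim\mathcal N(0,\tilde\Theta_2)$. For $a>0$ put
\[
\cB(a)^2=\sum_{j\geq3}\frac{\|\tilde\Theta_j\|^2}{j!\,a^j}.
\]
\begin{enumerate}
\item[(i)] $\dTV(\tilde J+\sqrt a\,G,\ \tilde G+\sqrt a\,G)\leq\cB(a)/2$.
\item[(ii)] Suppose that $\tilde\Theta_2\preceq I/2$ and $\cB(1/4)<\infty$. Let $\mu$ be the law of $\tilde J$ convolved with $\mathcal N(0,I-\tilde\Theta_2)$, and let $\phi=\sum_{j\geq3}\langle\tilde\Theta_j,\He_j\rangle/j!$. Then $\|\mu-(1+\phi)\gamma\|\leq\cB(1/4)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:jumps}, the L\'evy measure $\Pi$ of $\tilde J$ integrates $|w|^2e^{r|w|}$ for every $r$. So the characteristic exponent of $\tilde J$ is $-\theta\tp\tilde\Theta_2\theta/2+\Lambda(\theta)$, where $\Lambda(\theta)=\sum_{j\geq3}i^j\langle\tilde\Theta_j,\theta^{\otimes j}\rangle/j!$. For $t\in[0,1]$, the function $\exp(-\theta\tp\tilde\Theta_2\theta/2+t\Lambda(\theta))$ is the characteristic function of a law $\mu_t$, namely the centred law with L\'evy measure $t\Pi$ and Gaussian covariance $(1-t)\tilde\Theta_2$.

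If $\cB(a)<\infty$, let $\lambda_a$ be the signed measure with density
\[
\sum_{j\geq3}\frac{a^{-j/2}}{j!}\big\langle\tilde\Theta_j,\He_j(y/\sqrt a)\big\rangle
\]
with respect to $\mathcal N(0,aI)$. This density has $L^2$ norm $\cB(a)$, so $\|\lambda_a\|\leq\cB(a)$. The Fourier transform of $\lambda_a$ is $\Lambda(\theta)e^{-a|\theta|^2/2}$. Since $e^\Lambda-1=\int_0^1\Lambda e^{t\Lambda}dt$, the difference of the two laws in~(i) equals $\int_0^1\lambda_a*\mu_t\,dt$. This proves~(i).

The signed measure in~(ii) has Fourier transform
\[
(e^\Lambda-1-\Lambda)e^{-|\theta|^2/2}=\int_0^1(1-t)\big(\Lambda e^{-|\theta|^2/8}\big)^2e^{t\Lambda-|\theta|^2/4}\,dt.
\]
The squared factor is the transform of $\lambda_{1/4}*\lambda_{1/4}$. The last factor is a characteristic function, because $\tilde\Theta_2\preceq I/2$. This proves~(ii).
\end{proof}

\subsection{The spectrum of the conditional covariance}

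When $\Gamma=0$, the Gaussian noise needed in Lemma~\ref{lem:smooth} must come from the residual itself, by conditioning on the subordinator. The following theorem supplies it.

\begin{theorem}\label{thm:spectrum}
Let $0<r<1$, and let $\{x_i\}$ be a Poisson process on $\{x\in\R^d:0<|x|^2\leq r\}$ whose intensity $\nu$ satisfies $H:=\int xx\tp\nu(dx)\preceq I$. Put
\[
S=\sum_ix_ix_i\tp,\qquad\delta^2=\iint(x\tp y)^4\,\nu(dx)\nu(dy).
\]
Then, with probability at least $1-120\,\delta^2/r^2$,
\[
(1-\sqrt r)^2I\preceq I-H+S\preceq(1+\sqrt r)^2I.
\]
\end{theorem}

We borrow from Bordenave, Chafa\"i and Garc\'ia-Zelada~\cite{BCG} the idea of locating a spectrum through the second moment of a characteristic polynomial. The weights in~\eqref{eq:F} are modelled on the Ihara--Bass formula~\cite{Bass}. Identities such as~\eqref{eq:Edet} for expected determinants appear in~\cite{MSS,DLM}.

\begin{proof}
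We may assume that $\nu$ is finite. Indeed, its restriction to $\{|x|>t\}$ is finite and has no larger $\delta$, and the corresponding matrices $S-H$ converge almost surely as $t\downarrow0$. We may also assume that $\delta\leq r/(4e)$, since $16e^2<120$.

For $\theta\in\mathbb C$ define
\begin{equation}
F(\theta)=e^{\theta\tr H}\prod_i(1-\theta|x_i|^2)\,\det\Xi(\theta),\qquad
\Xi(\theta)=I-\theta H+\sum_i\frac{\theta\,x_ix_i\tp}{1-\theta|x_i|^2}.
\label{eq:F}
\end{equation}
The determinant is affine along every rank-one direction. Therefore, for a matrix $W$ and rank-one matrices $W_i$, Taylor's formula reads
\[
\det\Big(W+\sum_iW_i\Big)=\sum_{k=0}^d\frac1{k!}\sum_{i_1,\dots,i_k\ \mathrm{distinct}}(\partial^k\det)_W(W_{i_1},\dots,W_{i_k}).
\]
This has two consequences. First, the poles in~\eqref{eq:F} cancel. So $F$ is entire, and on each compact set it grows at most exponentially with the number of points. In particular, $F(\theta)$ is square integrable and its expectation is entire, also after finitely many points are added. Second, if the $W_i$ form a finite Poisson process of bounded rank-one matrices, the formula for its factorial moment measures gives
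\begin{equation}
\E\det\Big(W+\sum_iW_i\Big)=\det\Big(W+\E\sum_iW_i\Big).
\label{eq:Edet}
\end{equation}

Let $\theta<0$. The factor in front of $\det\Xi(\theta)$ in~\eqref{eq:F} is the likelihood ratio that changes the intensity from $\nu$ to $(1-\theta|x|^2)\nu$. Under the new intensity, the sum in $\Xi(\theta)$ has mean $\theta H$. If we add fixed points $y_1,\dots,y_k$ to the process, \eqref{eq:Edet} shows that the expectation of $F(\theta)$ becomes
\[
\prod_{j=1}^k(1-\theta|y_j|^2)\,\det\Big(I+\sum_{j=1}^k\frac{\theta\,y_jy_j\tp}{1-\theta|y_j|^2}\Big)=\det\big(I_k+\theta\Phi(y)\big).
\]
Here $\Phi(y)$ is the $k\times k$ matrix with entries $y_i\tp y_j\one(i\neq j)$, and the equality is Sylvester's determinant identity. By analyticity, the expectation equals $\det(I_k+\theta\Phi(y))$ for all complex $\theta$. In particular $\E F(\theta)=1$.

Expanding in principal minors, we see that the alternating sum in~\eqref{eq:fock} is $\theta^k\det\Phi(y)$. Lemma~\ref{lem:hadamard} in Appendix~\ref{app:gram} gives $\int(\det\Phi)^2d\nu^{\otimes k}\leq(k-1)^k\delta^k$. Since $(k-1)^k/k!\leq e^{k-1}$, on the circle $|\theta|^2=2/r$ we obtain
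\[
\E|F(\theta)-1|^2\leq\frac1e\sum_{k\geq2}\Big(\frac{2e\delta}r\Big)^k\leq\frac{8e\delta^2}{r^2}.
\]
Write $F(\theta)=1+\sum_{j\geq1}a_j\theta^j$. By Cauchy--Schwarz,
\[
\sup_{|\theta|^2\leq1/r}|F(\theta)-1|^2\leq\sum_{j\geq1}|a_j|^2(2/r)^j,
\]
and the right side is the average of $|F-1|^2$ over that circle. By Markov's inequality, $F$ has no zero in the disc $|\theta|\leq r^{-1/2}$, except with probability at most $8e\delta^2/r^2$.

Suppose there is no such zero. For real $\theta$ in the disc, all the numbers $1-\theta|x_i|^2$ are positive. So $\Xi(\theta)$ is symmetric, nonsingular and continuous in $\theta$, and $\Xi(0)=I$. It is therefore positive definite. Taking $\theta=\pm r^{-1/2}$ gives
\[
(1-\sqrt r)(H-\sqrt r\,I)\preceq S\preceq(1+\sqrt r)(H+\sqrt r\,I).
\]
Adding $I-H$ and using $H\preceq I$ completes the proof.
\end{proof}

\subsection{A bound independent of the dimension}

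\begin{theorem}\label{thm:upper}
For every $\ell_0\in(0,1)$ there is a constant $C(\ell_0)$ such that, under~\eqref{eq:standing}, every linear observation with $\ell\leq\ell_0$ satisfies $\Err\leq C(\ell_0)D$.
\end{theorem}

\begin{proof}
Constants in this proof depend only on $\ell_0$. Put $p=(1+\ell_0)/2$ and $r=\ell_0/p<1$. Define
\[
\chi_1(u)=(1-p)\one(|u|\leq u_0),\qquad\chi_2(u)=p\one(|u|\leq u_0),\qquad\chi_3(u)=\one(|u|>u_0),
\]
with $u_0$ so large that $m_2(\chi_3)\leq1-p$. Then $Y$ has the law of the independent sum $J_{\chi_1}+J_{\chi_2}+J_{\chi_3}+\xi'$. We replace the three jump sums in turn by independent centred Gaussians $G_1,G_2,G_3$ with the same covariances $c_2(\chi_i)H$. Each replacement creates the noise needed for the next.

Let $\cB_i$ be the function $\cB$ of Lemma~\ref{lem:smooth} for $J_{\chi_i}$. By Lemma~\ref{lem:cumulants},
\[
\cB_i(a)^2\leq\frac{16D_3^2}{6a^3}+\frac{D_4^2}{\ell_0^4}\sum_{j\geq4}\frac{m_j(\chi_i)^2}{j!}\Big(\frac{\ell_0}a\Big)^j.
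\]
For $i=1,2$ the series converges for every $a>0$, since $m_j(\chi_i)\leq(u_0+1)^j$. For $i=3$ it converges at $a=p$, by~\eqref{eq:mehler}.

\emph{First replacement.} Since $\chi_2+\chi_3\geq p$, the vector $J_{\chi_2}+J_{\chi_3}$ has, in law, an independent summand $J_p$ with constant thinning probability $p$. The times and subordinator jumps of $J_p$ have intensity $p\,du\,Q_Z(dz)$, and its marks are standard normal. Given those times and jumps, $J_p+\xi'$ is Gaussian with covariance
\[
\psi pS+I-H\succeq\frac p2(I-H+S),\qquad S=\sum_ix_ix_i\tp,\quad x_i=\Big(\frac{Z_i}{pM_1}\Big)^{1/2}g(V_i).
\]
The nonzero $x_i$ satisfy the assumptions of Theorem~\ref{thm:spectrum} with this $H$, this $r$, and $\delta=D_4/p$. So the conditional covariance is at least $a_0I$, where $a_0=p(1-\sqrt r)^2/2$, except with probability at most $120D_4^2/\ell_0^2$. Convolution does not increase total variation distance. Applying Lemma~\ref{lem:smooth}(i) conditionally, we find that replacing $J_{\chi_1}$ by $G_1$ costs at most $120D_4^2/\ell_0^2+\cB_1(a_0)$.

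\emph{Second replacement.} Lemma~\ref{lem:cumulants} gives $c_2(\chi_3)\leq1-p$, and hence $c_2(\chi_1)=(1-p)(1-c_2(\chi_3))\geq p(1-p)$. So $G_1+\xi'$ has covariance at least $p(1-p)I$, and replacing $J_{\chi_2}$ by $G_2$ costs at most $\cB_2(p(1-p))$.

\emph{Third replacement.} Now $G_1+G_2+\xi'$ has covariance $I-c_2(\chi_3)H\succeq pI$, and replacing $J_{\chi_3}$ by $G_3$ costs at most $\cB_3(p)$.

The resulting vector is standard Gaussian, so $\Err\leq C(D+D^2)$. Since $\Err\leq1$, the result follows.
\end{proof}

\subsection{The leverage threshold cannot be raised}

\begin{theorem}\label{thm:threshold}
Let $\mu_W=0$, fix $\epsilon>0$ and $\lambda\geq1$, and suppose that $Q_Z([\epsilon/\lambda,\epsilon])>0$. Then there is a sequence of linear observations with $\ell=\lambda$ along which $D\to0$ and $\Err\to1$.
\end{theorem}

This covers every $\lambda>1$ for the symmetric NTS, GH and NG processes, and $\lambda=1$ when $Q_Z$ has an atom at $\epsilon$. The mechanism is that one jump can double the variance of a coordinate. The same critical variance occurs in the detection of sparse Gaussian mixtures~\cite{CJJ}.

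\begin{proof}
Constants here may depend on $Q_Z$, $\epsilon$ and $\lambda$. Put $a=\lambda n$ and let $t\downarrow0$. Observe the increments of $X_\epsilon$ over $d=\lceil t^{-2}(\log(1/t))^{-1/4}\rceil$ consecutive intervals of length $t$, with $\Gamma=\sigma_\epsilon^2(1/a-t)I$. Then $K=a$ on the $d$ diagonal squares and $K=0$ elsewhere. So $\ell=\lambda$ and $D=\rho a^2t\sqrt d\to0$.

The coordinates of $Y$ are independent copies of $\sqrt V\,U$, where $V=1-at+\lambda Z_\epsilon(t)/\epsilon$ and $Z_\epsilon(t)$ is the sum of the $Z_i\leq\epsilon$ in $[0,t]$. Note that $\E V=1$. Let $\mathcal A$ be the event that exactly one of these jumps lies in $[\epsilon/\lambda,\epsilon]$, and that the smaller jumps contribute at most $1$ to $V$. By independence and Markov's inequality, $\mathbb P(\mathcal A)\geq ct$ for small $t$. On $\mathcal A$ we have $2-at\leq V\leq2+\lambda$. Also $V\geq1-at$ always, so
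\[
1-1/V\geq-2at+\tfrac12\one_{\mathcal A}\qquad\text{when }at\leq1/2.
\]
By Jensen's inequality $\E V^{-1/2}\geq1$. The density $\varrho$ of a coordinate with respect to $\mathcal N(0,1)$ therefore satisfies
\[
\varrho(y)=\E\big[V^{-1/2}e^{y^2(1-1/V)/2}\big]\geq e^{-aty^2}\big(1+ct(e^{y^2/4}-1)\big).
\]
For a large constant $y_0$ and all small $t$, it follows that $\varrho(y)\geq1+c'te^{y^2/4}$ on $y_0\leq y\leq2\sqrt{\log(1/t)}$. On that interval $te^{y^2/4}\leq1$, and hence
\[
\int(\sqrt\varrho-1)^2\,d\mathcal N(0,1)\geq c\,t^2\sqrt{\log(1/t)}.
\]
The Hellinger affinity is multiplicative and is at least $1-\Err$. Thus
$1-\Err\leq\exp(-c\,d\,t^2\sqrt{\log(1/t)})\to0$.
\end{proof}

\section{Lower bounds on the approximation error}

\begin{theorem}\label{thm:lower}
Under~\eqref{eq:standing}, every linear observation satisfies
\begin{equation}
\Err\geq c\min\{1,D/\bar\ell^{\,2}\},\qquad\bar\ell=\max\{1,\ell\}.
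\label{eq:lower}
\end{equation}
If $d=1$, the same bound holds for the Kolmogorov distance. If $\ell\leq1$, then in every dimension we also have $\Err\geq1-C/D$.
\end{theorem}

\begin{proof}
For $0<s\leq1/(8\bar\ell)$, let $\mu$ be the law of $\sqrt s\,Y+\sqrt{1-s}\,G$. This operation preserves $\gamma$, so $2\Err\geq\|\mu-\gamma\|$. We apply Lemma~\ref{lem:smooth}(ii) to $\tilde J=\sqrt s\,J$. Write $\phi=\phi_0+\phi_1$, where $\phi_0$ consists of the terms of degrees three and four, and put $D(s)=s^{3/2}D_3+s^2D_4$. Lemma~\ref{lem:cumulants}, \eqref{eq:hyper}, and~\eqref{eq:mehler} at $r=1/2$ give
\[
\|\phi_0\|_{L^1(\gamma)}\geq c_0D(s),\qquad
\|\phi_1\|_{L^2(\gamma)}\leq C(s\bar\ell)^{1/2}D(s),\qquad
\cB(1/4)^2\leq CD(s)^2,
\]
with $c_0>0$ universal. Consequently,
\[
2\Err\geq D(s)\big(c_0-C(s\bar\ell)^{1/2}-CD(s)\big).
\]
The bracket is at least $c_0/2$ if both $s\bar\ell\leq s_0$ and $D(s)\leq s_0$, for a small universal $s_0$. For the largest such $s$ we have $D(s)\geq\min\{s_0,s_0^2D/\bar\ell^{\,2}\}$, which proves~\eqref{eq:lower}.

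The same argument works for the Kolmogorov norm when $d=1$. That norm is dominated by the total variation norm and is not increased by convolution with a probability measure. The required lower bound for $\phi_0\gamma$ holds because $\phi_0$ lies in a fixed two-dimensional space.

Now let $\ell\leq1$. As in~\cite{CDM}, we test for skewness and kurtosis, here with the statistics $T_j=\langle\Theta_j,\He_j\rangle$, $j=3,4$. The variable $T_j(G)$ has mean zero and variance $j!\|\Theta_j\|^2$. The moments of $T_j(Y)$ are obtained by differentiating
\[
\E\big[e^{a\tp Y-|a|^2/2}e^{b\tp Y-|b|^2/2}\big]=\exp\Big(a\tp b+\sum_{k\geq3}\frac{\langle\Theta_k,(a+b)^{\otimes k}\rangle}{k!}\Big).
\]
This gives $\E T_j(Y)=\|\Theta_j\|^2$. It also expresses $\E[\He_j(Y)\otimes\He_j(Y)]$ as a sum over partitions of $j$ left and $j$ right indices. Call a block \emph{mixed} if it meets both sides. A block of size $k\geq3$ contributes $\Theta_k$, a mixed pair contributes $I$, and any other block contributes zero. The only nonzero term without a mixed block accounts for $(\E T_j(Y))^2$.

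For any tensor $\Psi$ of order $k\geq1$, contracting one index first and using $H\preceq I$ shows that
\[
\int\langle\Psi,g^{\otimes k}\rangle^2du\leq(n\ell)^{k-1}\|\Psi\|^2.
\]
By Cauchy--Schwarz and Lemma~\ref{lem:cumulants}, a mixed block of size $3\leq k\leq8$, viewed as an operator from its right indices to its left indices, has norm at most $c_k(n\ell)^{k/2-1}\leq m_k$. A partition that has a mixed block has no unmixed block if $j=3$. If $j=4$, it has at most one on each side, of size three, and contracting that block with $\Theta_4$ leaves a vector of norm at most $\|\Theta_3\|\|\Theta_4\|$. Hence
\[
\Var T_3(Y)\leq C\|\Theta_3\|^2,\qquad\Var T_4(Y)\leq C(1+\|\Theta_3\|^2)\|\Theta_4\|^2.
\]
Chebyshev's inequality for the sets $\{T_j>\|\Theta_j\|^2/2\}$ now gives
\[
1-\Err\leq C\min\big\{D_3^{-2},\,(1+D_3^2)D_4^{-2}\big\}.
\]
We may assume $D\geq4$. If $D_3^2\geq D$, use the first term. Otherwise $D_4\geq D/2$, and the second term is at most $C/D$.
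\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the exact order.

\begin{corollary}\label{cor:order}
If~\eqref{eq:standing} holds and $\ell\leq\ell_0<1$, then $\Err\asymp\min\{1,D\}$, with constants depending only on $\ell_0$.
\end{corollary}

Because noise is allowed in the observation, this also applies when the retained jumps are put back. Particle methods such as that of~\cite{GRK} work with the joint law of the data and the set $\mathcal Z=\{(V_i,Z_i):Z_i>\epsilon\}$.

\begin{corollary}\label{cor:joint}
Under the assumptions of Corollary~\ref{cor:order}, the Gaussian replacement of $X_\epsilon$ changes the law of $(\mathcal Z,\int f\,dX+\xi)$ by an amount of order $\E\min\{1,D(\mathcal Z)\}$ in total variation. Here $D(\mathcal Z)$ is~\eqref{eq:D} computed with $\Gamma+\sigma_W^2\sum_{Z_i>\epsilon}Z_if(V_i)f(V_i)\tp$ in place of $\Gamma$.
\end{corollary}

\begin{proof}
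The law of $\mathcal Z$ is unchanged, so the distance is the expected distance between the conditional laws. Given $\mathcal Z$, the retained jumps add a constant and Gaussian noise of the stated covariance. Enlarging $\Gamma$ does not increase $\ell$, so Corollary~\ref{cor:order} applies conditionally.
\end{proof}

\section{Examples}\label{sec:examples}

For the scalar observation $R=X_\epsilon(T)$ we have $K=1/T$, and hence
\[
\ell=\frac1{nT},\qquad D=\frac\rho T\big(1+\beta\sqrt{M_1T}\big).
\]
When $nT\geq2$, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that both the Kolmogorov and the total variation distance have order $\min\{1,D\}$.

\subsection{Normal tempered stable and generalised hyperbolic processes}

We call the subordinator \emph{stable-like of index} $\kappa\in(0,1)$ if $Q_Z$ has a density on $(0,1]$ with
\begin{equation}
a_1z^{-1-\kappa}\leq Q_Z(z)\leq a_2z^{-1-\kappa},\qquad0<z\leq1,
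\label{eq:stable}
\end{equation}
for some $a_1,a_2>0$. The tempered stable subordinator has this property. So does the generalised inverse Gaussian subordinator of a GH process, with $\kappa=1/2$, apart from the Gamma boundary case; see~\cite[Section~6.3 and Appendix~A]{TKG}. For $\epsilon\leq1$, \eqref{eq:stable} gives
\begin{equation}
M_1\asymp\epsilon^{1-\kappa},\qquad\rho\asymp1/n\asymp\epsilon^\kappa,
\label{eq:scales}
\end{equation}
with constants depending on $\kappa,a_1,a_2$. As $\epsilon\to0$, the expected number of retained jumps per unit time has order $\epsilon^{-\kappa}$.

The Kolmogorov distance studied in~\cite{TKG} therefore has exact order $\epsilon^\kappa$ for NTS processes and $\epsilon^{1/2}$ for these GH processes. The exponents in~\cite[Lemmas~1 and~2]{TKG} can be doubled, and cannot be improved further.

\subsection{Normal-Gamma process}

For the Gamma subordinator, $Q_Z(z)=\nu_0z^{-1}e^{-bz}$, we have $n\to\nu_0$ and $\rho\to1/(2\nu_0)$ as $\epsilon\to0$. The absence of a Gaussian limit was shown in~\cite{TKG}. Our bounds give the size of the error that remains: if $\nu_0T>2$, it has order $1/(\nu_0T)$ for all sufficiently small $\epsilon$.

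\section{Linear SDEs}

\subsection{The error for a general system}

The residual part of the solution of~\eqref{eq:sde} is $\bs R_\epsilon(t)=\int_0^te^{\bs A(t-u)}\bs h\,dX_\epsilon(u)$. In this section, $\Err$ is the total variation distance between
\[
\big(\bs R_\epsilon(\Delta),\bs R_\epsilon(2\Delta),\dots,\bs R_\epsilon(N\Delta)\big)
\]
and the Gaussian vector with the same mean and covariance.

Let $\cV\subset L^2[0,\Delta]$ be the span of the components of $u\mapsto e^{\bs A(\Delta-u)}\bs h$. Its dimension is at most $P$, with equality if $(\bs A,\bs h)$ is controllable. Call a finite-dimensional space of smooth functions \emph{invariant} if it is closed under differentiation, as $\cV$ is. For such a space $\cW$, let $K_\cW$ be the kernel of the orthogonal projection onto it, and put
\[
k(\cW)=\max_{0\leq u\leq\Delta}K_\cW(u,u),\qquad q(\cW)=\|K_\cW\|_4^2=\Big(\iint|K_\cW|^4\Big)^{1/2}.
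\]
Since $\iint|K_\cW|^2=\dim\cW$, Cauchy--Schwarz gives
\begin{equation}
q(\cW)\geq\frac{\dim\cW}\Delta.
\label{eq:qlower}
\end{equation}

For a general observation, $D$ gives no control of the leverage, as Theorem~\ref{thm:threshold} shows. Invariance does give such control. The following lemma is proved in Appendix~\ref{app:kernels}.

\begin{lemma}\label{lem:invariant}
Let $\cW\neq\{0\}$ be a real invariant space of dimension at most $P$.
\begin{enumerate}
\item[(i)] $k(\cW)\leq7\sqrt{\log(100P)}\;q(\cW)$.
\item[(ii)] Let $\alpha=1/\Delta+\max|\re\lambda|$, the maximum being over the eigenvalues of differentiation on $\cW$. There is a chain of real invariant spaces $\{0\}=\cW_0\subset\dots\subset\cW_m=\cW$ with $k(\cW_{i+1})\leq C_0(k(\cW_i)+\alpha)$, where $C_0$ is universal.
\end{enumerate}
\end{lemma}

Define
\[
L=\max\Big\{1,\ \sup_\cW\frac{k(\cW)}{\sqrt N\,q(\cW)}\Big\},
\]
with the supremum over nonzero real invariant subspaces of $\cV$. By Lemma~\ref{lem:invariant}(i), $L\leq\max\{1,7\sqrt{\log(100P)/N}\}$. In particular, $L\leq17$ when $N\geq\log P$.

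\begin{theorem}\label{thm:sde}
Suppose that~\eqref{eq:stable} holds, that $\epsilon\leq1$, and that $\beta^2\max\{\epsilon,M_1\Delta\}\leq1$. Then, for all $P,N\geq1$, all $\bs A$ and all $\bs h\neq0$,
\[
\frac cL\min\big\{1,\epsilon^\kappa\sqrt N\,q(\cV)\big\}\leq\Err\leq CL\min\big\{1,\epsilon^\kappa\sqrt N\,q(\cV)\big\},
\]
where $c,C$ depend only on $\kappa,a_1,a_2$. In particular, if $N\geq\log P$, then
\[
\Err\asymp\min\big\{1,\epsilon^\kappa\sqrt N\,\|K_\cV\|_4^2\big\}.
\]
\end{theorem}

\begin{proof}
Constants may depend on $\kappa,a_1,a_2$. For a nonzero real invariant $\cW\subset\cV$, consider the observation made up of the integrals $\int_0^\Delta\varphi(u)\,dX_\epsilon((j-1)\Delta+u)$, for $j\leq N$ and $\varphi$ in a basis of $\cW$. These are linear functions of the innovations $\bs R_\epsilon(j\Delta)-e^{\bs A\Delta}\bs R_\epsilon((j-1)\Delta)$. So the error of this observation is at most $\Err$, with equality when $\cW=\cV$. Its kernel consists of $N$ diagonal copies of $K_\cW$, and hence
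\[
\ell=k(\cW)/n,\qquad D_4=\rho\sqrt N\,q(\cW).
\]
By Cauchy--Schwarz and~\eqref{eq:qlower}, $\iint K_\cW^3\leq\sqrt{\dim\cW}\,q(\cW)\leq\Delta q(\cW)^2$. Thus $D_3\leq D_4$.

If $k(\cV)\leq n/2$, the result follows from Corollary~\ref{cor:order} and~\eqref{eq:scales}. Suppose from now on that $k(\cV)>n/2$. Then $L\sqrt N\,q(\cV)>n/2$, so the upper bound follows from $\Err\leq1$. It remains to show that $\Err\geq c/L$. Apply Lemma~\ref{lem:invariant}(ii) to $\cV$, and put $x=\alpha/n$.

Suppose first that $x\leq1/(4C_0)$. Take the first $i$ with $k(\cW_{i+1})>n/2$. Then $n/(4C_0)\leq k(\cW_i)\leq n/2$. The observation associated with $\cW_i$ has $\ell\leq1/2$ and $D_4\geq\rho k(\cW_i)/L\geq c/L$, and Theorem~\ref{thm:lower} applies.

Suppose next that $x>1/(4C_0)$. We show that a single mode is far from Gaussian. Choose an eigenvalue $\lambda$ attaining the maximum in $\alpha$. Reflecting an integrand about $\Delta/2$ does not change the law of its integral, so we may assume $\re\lambda\leq0$. Let $\varphi$ be the real or the imaginary part of $e^{\lambda u}$, whichever has the larger $L^2$ norm, scaled to have norm one. Since $\int_0^\Delta|e^{\lambda u}|^2du\geq e^{-2}/\alpha$,
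\[
\varphi(u)^2\leq2e^4\alpha e^{-2\alpha u},\qquad0\leq u\leq\Delta.
\]
H\"older's inequality then gives $\int\varphi^4\geq(\int|\varphi|)^{-2}\geq c\alpha$. So the scalar observation $\int_0^\Delta\varphi\,dX_\epsilon$ has $\ell\leq Cx$ and $D_4\geq cx$. For any constant $x_0$, Theorem~\ref{thm:lower} bounds $\Err$ below by a positive constant when $x\leq x_0$.

For large $x$, let $Y$ be the standardised version of this scalar observation. By~\eqref{eq:jumps}, the bound $1-\cos w\leq\min\{2,w^2/2\}$, \eqref{eq:stable} and~\eqref{eq:scales},
\begin{align*}
-\log|\E e^{iY}|&\leq\int_0^\Delta\!\int_0^\epsilon\min\Big\{2,\frac{z\varphi(u)^2}{M_1}\Big\}Q_Z(dz)\,du\\
&\leq CM_1^{-\kappa}\int_0^\Delta|\varphi|^{2\kappa}du\leq Cn^{1-\kappa}\alpha^{\kappa-1}=Cx^{\kappa-1}.
\end{align*}
Choose $x_0$ so that this is at most $1/4$ for $x>x_0$. For such $x$ we have $2\Err\geq e^{-1/4}-e^{-1/2}$, which completes the proof.
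\end{proof}

For small $\epsilon$, the number of retained jumps per sampling interval has order $\Delta\epsilon^{-\kappa}$. When $L$ is bounded, the error thus tends to zero if and only if this number, divided by $\sqrt N\Delta q(\cV)$, tends to infinity. By~\eqref{eq:qlower}, the critical number is at least $\sqrt NP$ for a controllable system. We now compute it for two families, in both of which $L$ is bounded for every $N\geq1$.

\subsection{Banks of oscillators}

Let $\Omega_+$ be a set of $P/2$ positive integers, and let $\Omega=\Omega_+\cup(-\Omega_+)$. Let $\bs A$ be block diagonal, with one block
$\frac{2\pi\omega}\Delta\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$
for each $\omega\in\Omega_+$, and let $\bs h=(1,0,\dots,1,0)\tp$. The \emph{additive energy}~\cite{TV} of $\Omega$ is
\[
\mathsf E(\Omega)=\#\{(\omega_1,\omega_2,\omega_3,\omega_4)\in\Omega^4:\omega_1+\omega_2=\omega_3+\omega_4\}.
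\]

\begin{corollary}\label{cor:osc}
Under the assumptions of Theorem~\ref{thm:sde}, for every $N\geq1$ and every $\Omega$,
\[
\Err\asymp\min\big\{1,\epsilon^\kappa\sqrt{N\mathsf E(\Omega)}/\Delta\big\}.
\]
\end{corollary}

\begin{proof}
Here $K_\cV(u,v)=\Delta^{-1}\sum_{\omega\in\Omega}e^{2\pi i\omega(u-v)/\Delta}$, so $q(\cV)=\sqrt{\mathsf E(\Omega)}/\Delta$. Every real invariant subspace $\cW$ corresponds to a symmetric subset of $\Omega$, and has $k(\cW)=\dim\cW/\Delta\leq q(\cW)$. Hence $L=1$.
\end{proof}

With $j=1,\dots,P/2$, three choices of frequencies give the following orders.
\begin{center}
\begin{tabular}{l|ccc}
Frequencies $\omega_j$ & $4^j$ & $j^2$ (hinged beam) & $j$ (string)\\\hline
Order of $\sqrt{\mathsf E(\Omega)}$ & $P$ & $P\sqrt{\log P}$ & $P^{3/2}$
\end{tabular}
\end{center}
In the first case, four terms $\pm4^j$ can sum to zero only by cancelling in pairs. The third case is a direct count. In the second, use $\mathsf E(\Omega_+)\leq\mathsf E(\Omega)\leq16\mathsf E(\Omega_+)$ and the classical estimate $\sum_{m\leq x}r_2(m)^2\asymp x\log x$, where $r_2(m)$ counts representations of $m$ as a sum of two squares~\cite{Wilson}.

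These three systems have the same leverage. If $\mu_W=0$ and $N=\Delta=1$, the conditional covariance $S$ of the standardised state also satisfies $\E\|S-I\|^2=\rho\int K(u,u)^2du=\rho P^2$ in all three. A bound in terms of the squared Hilbert--Schmidt fluctuation of $S$, as in~\cite{CP}, is therefore of order at least $\epsilon^\kappa P^2$, even if its constant is free of the dimension. The true error can be as small as $\epsilon^\kappa P$.

\subsection{Chains of integrators}

Let $\bs A$ have ones on its superdiagonal and zeros elsewhere, and let $\bs h=(0,\dots,0,1)\tp$. The cases $P=2$ and $P=3$ are the usual velocity and acceleration models of tracking.

\begin{corollary}\label{cor:int}
Under the assumptions of Theorem~\ref{thm:sde}, for all $N,P\geq1$,
\[
\Err\asymp\min\big\{1,\epsilon^\kappa\sqrt N\,P^2/\Delta\big\}.
\]
\end{corollary}

\begin{proof}
The nonzero invariant subspaces of $\cV$ consist of the polynomials of degree less than $p$, for $1\leq p\leq P$. By Appendix~\ref{app:poly}, they have $k=p^2/\Delta$ and $k/64\leq q\leq Ck$. Hence $L\leq64$ and $q(\cV)\asymp P^2/\Delta$.
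\end{proof}

\section{Conclusions}

Under the skewness restriction~\eqref{eq:standing}, we found the order of the Gaussian approximation error for every linear observation of an NVM residual whose leverage is at most a fixed number below one. We also showed that this threshold is sharp. For stable-like subordinators, Theorem~\ref{thm:sde} needs no leverage condition, and it gives a necessary and sufficient rule for choosing the truncation level in any linear SDE observed at $N\geq\log P$ equally spaced times. The rule can depend on arithmetic relations between the eigenvalues of $\bs A$, which no scalar marginal of the driving process reveals.

Two questions remain. For $N<\log P$ and a general system, each side of Theorem~\ref{thm:sde} loses a factor of order at most $\sqrt{(\log P)/N}$, and we do not know whether this loss is real. Also, our lower bounds concern the residual, or the joint law in Corollary~\ref{cor:joint}. If the retained jumps are included and then integrated out, the upper bounds remain valid, but the error may be smaller.

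\appendix
\bigskip
\centerline{\Large\bf Appendix}

\section{Moments of Gram determinants}\label{app:gram}

\begin{lemma}\label{lem:hadamard}
Let $\nu$ be a finite measure with bounded support in $\R^d$, and define $\delta$ and $\Phi$ as in Theorem~\ref{thm:spectrum} and its proof. Then, for $k\geq1$,
\[
\int(\det\Phi(y))^2\,\nu^{\otimes k}(dy)\leq(k-1)^k\delta^k.
\]
\end{lemma}

\begin{proof}
The symmetric operator $\mathcal T$ on $L^2(\nu)$ with non-negative kernel $(x\tp y)^2$ has Hilbert--Schmidt norm $\delta$. Fix $t>\delta$, and put $v=\sum_{m\geq0}t^{-m}\mathcal T^m1$. Then $v\in L^2(\nu)$, $v\geq1$ and $\mathcal Tv\leq tv$.

Multiplying the $(i,j)$ entry of $\Phi$ by $(v(y_i)/v(y_j))^{1/2}$ does not change the determinant. Hadamard's inequality therefore gives
\[
(\det\Phi)^2\leq\prod_{i=1}^k\sum_{j\neq i}(y_i\tp y_j)^2\frac{v(y_i)}{v(y_j)}
=\sum_\pi\prod_{i=1}^k(y_i\tp y_{\pi(i)})^2\frac{v(y_i)}{v(y_{\pi(i)})},
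\]
where $\pi$ ranges over the $(k-1)^k$ maps of $\{1,\dots,k\}$ into itself that have no fixed point.

Fix $\pi$. If $i$ is not in its image, then $y_i$ occurs in only one factor. Integrating that factor over $y_i$ gives $(\mathcal Tv/v)(y_{\pi(i)})\leq t$. Delete $i$, and repeat until $\pi$ is a permutation of the remaining indices. On each of its cycles the weights $v$ cancel, and a cycle of length $m\geq2$ integrates to $\tr\mathcal T^m\leq\delta^m$. So each $\pi$ contributes at most $t^k$. Let $t\downarrow\delta$.
\end{proof}

\section{Kernels of invariant spaces}\label{app:kernels}

We prove Lemma~\ref{lem:invariant}. Let $\cW$ be a real or complex invariant space, and let the components of $g$ be an orthonormal basis of it. Then $g'=Fg$ for a constant matrix $F$. Put $a=g(0)$ and $b=g(\Delta)$. Integrating $(gg^*)'$ gives
\begin{equation}
F+F^*=bb^*-aa^*.
\label{eq:lyap}
\end{equation}
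Hence $(|g|^2)'=|b^*g|^2-|a^*g|^2$. Since $\int|b^*g|^2du=|b|^2$, we obtain
\begin{equation}
k(\cW)\leq|a|^2+|b|^2=K_\cW(0,0)+K_\cW(\Delta,\Delta).
\label{eq:ends}
\end{equation}

\begin{proof}[Proof of (i)]
Write $k,q,K$ for $k(\cW),q(\cW),K_\cW$. By~\eqref{eq:ends}, after reversing time if necessary, $|a|^2\geq k/2$. For $s>0$ put $W_s=\int_0^\Delta e^{-su}gg\tp du$. Integrating the derivative of $e^{-su}gg\tp$ gives
\[
FW_s+W_sF\tp-sW_s=e^{-s\Delta}bb\tp-aa\tp.
\]
Multiply by $W_s$, take the trace and use~\eqref{eq:lyap}:
\[
s\tr W_s^2=a\tp(W_s-W_s^2)a+b\tp(W_s^2-e^{-s\Delta}W_s)b.
\]
The last term is non-negative because $W_s\succeq e^{-s\Delta}I$. Bessel's inequality for the function $e^{-su}a\tp g(u)$ gives $a\tp W_s^2a\leq a\tp W_{2s}a$. Therefore
\[
\iint e^{-s(u+v)}K(u,v)^2\,du\,dv=\tr W_s^2\geq\int_0^\Delta\frac{e^{-su}-e^{-2su}}s\,(a\tp g(u))^2\,du.
\]
Integrating over $s\in(0,\infty)$, we find
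\[
\iint\frac{K(u,v)^2}{u+v}\,du\,dv\geq|a|^2\log2\geq\frac{\log2}2\,k.
\]
Split the integral on the left at $u+v=1/(10k)$ and $u+v=10P/k$. The first part is at most $k/10$, because $|K|\leq k$. The last part is at most $k/10$, because $\iint K^2\leq P$. By Cauchy--Schwarz, the middle part is at most $q\sqrt{\log(100P)}$. The claim follows, since $\frac12\log2-\frac15>\frac17$.
\end{proof}

\begin{proof}[Proof of (ii)]
The real Schur decomposition gives a chain of real invariant spaces whose dimensions increase by one or two. Complexification leaves their kernels unchanged, and allows each step of size two to be split into two steps of size one. It thus suffices to show that
\[
k(\mathcal U')\leq C\big(k(\mathcal U)+\alpha\big)
\]
whenever $\mathcal U\subset\mathcal U'$ are invariant subspaces of the complexification of $\cW$ whose dimensions differ by one.

Let $\varphi$ be a unit vector of $\mathcal U'$ orthogonal to $\mathcal U$. Then $w=\varphi'-\lambda\varphi$ lies in $\mathcal U$, for some eigenvalue $\lambda$ of differentiation. Put $k=k(\mathcal U)$ and $m=\max\{|\varphi(0)|,|\varphi(\Delta)|\}$. Reversing time if necessary, assume $m=|\varphi(0)|$. Both $w$ and $w'$ are orthogonal to $\varphi$, so integration by parts gives
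\[
\|w\|_2^2=\int_0^\Delta\varphi'\,\bar w\,du=\varphi(\Delta)\overline{w(\Delta)}-\varphi(0)\overline{w(0)}\leq2m\sqrt k\,\|w\|_2.
\]
For $0\leq u\leq\tau:=1/(100(k+\alpha))$, it follows that
\[
|e^{-\lambda u}\varphi(u)-\varphi(0)|=\Big|\int_0^ue^{-\lambda v}w(v)\,dv\Big|\leq e^{1/100}\sqrt\tau\,\|w\|_2\leq\frac m4.
\]
So $|\varphi|\geq m/2$ on $[0,\tau]\subset[0,\Delta]$, and $m^2\leq4/\tau$. Finally, \eqref{eq:ends} gives $k(\mathcal U')\leq2k+2m^2\leq C(k+\alpha)$.
\end{proof}

\section{The polynomial kernel}\label{app:poly}

By scaling, take $\Delta=1$. The kernel of the polynomials of degree less than $p$ has diagonal $K(u,u)=\sum_{j<p}(2j+1)\mathsf P_j(2u-1)^2$, where the $\mathsf P_j$ are the Legendre polynomials. Since $|\mathsf P_j|\leq1$, with equality at the endpoints, $k=K(0,0)=p^2$.

For $j\geq1$, Bernstein's inequality~\cite[Theorem~7.3.3]{Szego} states that $\mathsf P_j(\cos\vartheta)^2\leq2/(\pi j\sin\vartheta)$. It follows that $K(u,u)\leq\min\{p^2,p/\sqrt{u(1-u)}\}$. Using $2K(u,v)^2\leq K(u,u)^2+K(v,v)^2$ and $\int K(u,v)^2dv=K(u,u)$, we obtain
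\[
q^2\leq\int_0^1K(u,u)^3\,du\leq Cp^4.
\]

For the lower bound, $\varphi=K(0,\cdot)/p$ has norm one and satisfies $|\varphi|\leq\varphi(0)=p$. Markov's inequality for polynomials gives $|\varphi'|\leq2p^3$, so $\varphi\geq p/2$ on $[0,1/(4p^2)]$. Write $\varphi=a\tp g$, where $|a|=1$ and $g$ lists an orthonormal basis. Then
\[
q=\Big\|\int g^{\otimes4}du\Big\|\geq\Big\langle a^{\otimes4},\int g^{\otimes4}du\Big\rangle=\int_0^1\varphi^4\,du\geq\frac{p^2}{64}.
\]

\end{document}
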